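\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Hid}{\mathbb{H}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Distance Covariance Penalties Disclose the Sensitive Attribute in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair representation is meant to keep a sensitive attribute from everyone who later uses it. Fair sufficient representation learning (FSRL) pursues this aim by choosing a standard Gaussian representation in $\R^d$ that has large distance covariance with the response and small distance covariance with the attribute. For a binary response and a binary attribute, we determine exactly when the optimum hides anything as $d$ grows. If one explicit residual satisfies the linearity condition of sliced inverse regression, the penalty works as intended. For every other nondegenerate distribution, the optimum is sufficient for the sensitive attribute, up to a mean squared error of $d\exp(-cd/\log^2d)$. For distributions with full support, this happens whenever fairness and sufficiency conflict at all. Disclosure persists for approximate minimizers and, under one further condition, for penalty weights that are nearly exponential in $d$. We also give a distribution-free version for general responses and losses. The proofs rest on a quantitative unique continuation theorem for distance potentials in Gauss space.
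\end{abstract}

\noindent{\it Keywords: Demographic parity, distance covariance, linearity condition, optimal transport, unique continuation.}

\section{Introduction}

Fair representation learning transforms predictors $X$ into features $Z$ that remain useful for a response $Y$ and say little about a sensitive attribute $A$ \citep{zemel2013}. Its advantage over training a single fair classifier is that the protection should extend to every later use of $Z$. Exact independence is hard to impose, so many methods penalize a kernel or distance measure of dependence between $Z$ and $A$ \citep{louizos2015,guo2022,liu2022}.

\citet{zhou2025} combine this idea with deep sufficient dimension reduction \citep{li1991,huang2024}. Their method, FSRL, rewards distance covariance with $Y$, penalizes distance covariance with $A$, and asks $Z$ to be standard Gaussian. They study the excess risk of a neural network estimator, and they present the weight of the penalty as a way to adjust how much sensitive information is kept. An excess risk bound does not say how much the target of the estimation actually keeps. That is the question studied here.

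Several earlier results bear on it. \citet{sadeghi2022} solve a kernel trade-off problem over encoders in a reproducing kernel Hilbert space, and \citet{zhao2022} describe the trade-offs that a representation can attain. \citet{shkabrii2026} bound the parity gap of a given predictor by a kernel dependence measure. \citet{elazar2018} observed empirically that attributes can be recovered after adversarial removal. In high dimensions, distance statistics are known to respond mainly to low-order moments \citep{zhu2020,chakraborty2021}. This shows that a revealing representation \emph{can} have a small penalty, but not that the objective prefers one. Closest in spirit is \citet{xu2026}, who constructs self-supervised problems in which Gaussian regularization forces nuisance variation into the optimal representation.

In this paper we show that the FSRL objective does prefer revealing representations. When $d$ is large, every minimizer predicts $A$ essentially as well as $X$ does, unless the data satisfy a linearity condition that we identify exactly. Information about $A$ is retained even when it is useless for predicting $Y$. The penalty is responsible for this, since the unpenalized problem has a minimizer that discards such information.

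Section 2 gives the setting. Section 3 states the results and explains the mechanism. Section 4 discusses their scope. All proofs are in the appendix.

\section{Setting}

Let $(X,Y,A)\in\R^p\times\{0,1\}\times\{0,1\}$. General responses are treated in Section 3.3. Put
\[
\eta=P(Y=1\mid X),\qquad \xi=P(A=1\mid X).
\]
A \emph{representation} is a random vector $Z$ with $Z\indep(Y,A)\mid X$. This includes every $Z=R(X)$. Let $\gamma_d=N(0,I_d)$, and let $\cR_d$ be the set of representations with law $\gamma_d$.

\begin{assumption}\label{ass}
The covariance matrix of $(\eta,\xi)$ is nonsingular.
\end{assumption}

\subsection{Fairness and sufficiency}

A representation is \emph{fair} if $Z\indep A$, and \emph{sufficient} if $Y\indep X\mid Z$. Sufficiency means that $\eta$ is a function of $Z$. Hence a fair sufficient representation exists if and only if $\eta\indep A$.

\begin{definition}
The hidden variance of a representation is
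\[
\Hid[Z]=\E\{P(A=1\mid X)-P(A=1\mid Z)\}^2=\E\Var(\xi\mid Z).
\]
\end{definition}

The hidden variance takes its largest value, $\Var(\xi)$, exactly when $Z$ is fair. It vanishes exactly when $A\indep X\mid Z$, that is, when $Z$ is sufficient for the sensitive attribute. With $\pi=P(A=1)$, the largest demographic parity gap of a classifier built on $Z$ is
\[
\Delta[Z]=\frac{\E|P(A=1\mid Z)-\pi|}{2\pi(1-\pi)}\ \ge\ \Delta[X]-\frac{\Hid[Z]^{1/2}}{2\pi(1-\pi)}.
\]
If $A$ is a function of $X$, it can be read from $Z$ with error probability at most $2\Hid[Z]$.

\subsection{Population objective function}

Let $\V$ be the squared distance covariance of \citet{szekely2007}. The population FSRL problem, in the form used in Theorem 1 of \citet{zhou2025}, is to minimize
\begin{equation}\label{obj}
\cL_\alpha(Z)=-\alpha\V[Z,Y]+(1-\alpha)\V[Z,A],\qquad Z\in\cR_d .
\end{equation}
The objective is a continuous function of the coupling of $(\eta,\xi)$ with $\gamma_d$, so its minimum $\cL_\alpha^*$ is attained.

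If $X$ has no atoms, deterministic maps have the same infimum. To see this, partition $\R^p$ into finitely many cells on which $(\eta,\xi)$ is nearly constant, and on each cell use a map that reproduces the conditional law of $Z$. Our results therefore also cover exact and approximate minimizers among deterministic maps.

\subsection{The linear case}

For $\alpha\in[0,1)$ and a real number $\theta$, set
\begin{equation}\label{WU}
\kappa=\frac{\alpha\theta}{1-\alpha},\qquad W=\eta-\theta\xi,\qquad U=\xi-\kappa\eta .
\end{equation}
Under Assumption \ref{ass} there is exactly one $\theta$ with $\theta\kappa<1$ and $\Cov(U,W)=0$. Indeed, for $\alpha>0$ this covariance is a polynomial of degree at most two in $\theta$, with opposite signs at the two points where $\theta\kappa=1$. For $\alpha=0$, the choice makes $W$ the least squares residual of $\eta$ on $\xi$, up to a constant. This is the analogue of the projection in Section 3.2 of \citet{zhou2025}. We fix this value of $\theta$.

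\begin{definition}
Condition $(\mathrm L_\alpha)$ holds if $\E[U\mid W]$ is constant. Equivalently, $\E[(\eta,\xi)\mid W]$ is an affine function of $W$.
\end{definition}

This is the linearity condition of \citet{li1991} for the single direction $W$. It holds when $(\eta,\xi)$ is elliptically distributed.

\section{Analysis of the Optimal Representation}

\subsection{A dichotomy}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] If $(\mathrm L_\alpha)$ holds, then in every dimension every minimizer of \eqref{obj} satisfies
\[
\E[A\mid Z]-\E A=\kappa\{\E[Y\mid Z]-\E Y\},\qquad \Hid[Z]\ge\Var(U)>0,
\]
where $\kappa^2<\alpha/(1-\alpha)$.
\item[(b)] If $(\mathrm L_\alpha)$ fails, there is $c>0$, depending only on $\alpha$ and the law of $(\eta,\xi)$, with the following property. For all $d\ge2$ and $1\le u\le d$, every $Z\in\cR_d$ with $\cL_\alpha(Z)\le\cL^*_\alpha+e^{-u}$ satisfies
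\[
\Hid[Z]\le d\exp\left(-\frac{cu}{\log^2d}\right).
\]
\end{itemize}
\end{theorem}

Thus the hidden variance of the minimizers tends to zero if and only if $(\mathrm L_\alpha)$ fails. For exact minimizers one may take $u=d$. Exponentially accurate optimization is not needed: for large $d$, an excess risk of $\exp(-C\log^3d)$ already forces $\Hid[Z]\le1/d$.

For comparison, the unpenalized problem $\alpha=1$ has a minimizer generated from $\eta$ and independent noise. Its hidden variance is at least $\E\Var(\xi\mid\eta)$ in every dimension.

For many models the linearity condition holds only when there is nothing to trade off.

\begin{corollary}\label{cor1}
Suppose that the support of $(\eta,\xi)$ contains the four corners of $[0,1]^2$. If no fair sufficient representation exists, then $(\mathrm L_\alpha)$ fails for every $\alpha\in[0,1)$.
\end{corollary}

The mechanism behind Theorem \ref{thm1}(b) is as follows. At an optimum, $(\eta,\xi)$ is optimally transported onto a pair of potentials evaluated at $Z$, one for $Y$ and one for $A$. Where their gradients are linearly independent, $Z$ determines $\xi$, as in the theorem of \citet{brenier1991}. To hide anything, the gradients must be parallel on a set of appreciable probability.

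In high dimensions these potentials are exponentially close to analytic functions on each three-dimensional subspace. The analyticity extends to the sphere at infinity, where both potentials are linear in the direction. As a result, parallel gradients on a small set force the potentials to be almost proportional everywhere (Lemma \ref{uc}). Proportional potentials in turn force $(\mathrm L_\alpha)$.

\subsection{The tuning parameters}

One might hope to avoid disclosure by taking $\alpha$ small. Define
\[
r_1=\sup\{\E[YN]:N\in\cR_1\},\qquad r_0=\sup\{\E[YN]:N\in\cR_1,\ N\indep A\}.
\]

\begin{theorem}\label{thm2}
Let Assumption \ref{ass} hold, let $(\mathrm L_\alpha)$ fail for all $\alpha\in[0,1/2]$, and suppose that $r_0>r_1/2$. There is $c>0$, depending only on the law of $(\eta,\xi)$, with the following property. For all $d\ge2$, $0<\alpha\le1/2$ and $1\le u\le d$, every $Z\in\cR_d$ with $\cL_\alpha(Z)\le\cL_\alpha^*+e^{-u}$ satisfies
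\[
\Hid[Z]\le d\exp\left(-\frac{cu}{\log d\,\log(d/\alpha)}\right).
\]
\end{theorem}

The extra condition says that the best fair Gaussian score has more than half the correlation with $Y$ of the best unrestricted one. Under it, a minimizer in high dimension can hide a fixed amount of variance only if $\alpha\le\exp(-c'd/\log^2d)$.

\begin{example}\rm
The dependent linear simulation of \citet{zhou2025} takes $\eta$ and $\xi$ to be the logistic transforms of
\[
X_1+2X_2-4X_3+X_4+2X_5+1\qquad\text{and}\qquad X_4+2X_5+X_6-1 .
\]
For standard Gaussian $X$, the support of $(\eta,\xi)$ is $[0,1]^2$ and $\Cov(\eta,\xi)>0$. The fair score $(X_1+2X_2-4X_3)/\sqrt{21}$ shows that $r_0/r_1\ge\sqrt{21/26}$. Hence Theorems \ref{thm1}(b) and \ref{thm2} both apply.
\end{example}

In computation, the Gaussian constraint is replaced by a term $\lambda\mathbb D[Z,\gamma_d]$, where $\mathbb D$ is the energy distance \citep{szekely2013}. The conclusions carry over as $\lambda$ grows.

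\begin{corollary}\label{cor2}
Fix $d$ and $\alpha$, and let $\lambda_n\to\infty$. Let $Z_n$ be integrable representations in $\R^d$, not necessarily Gaussian, with
\[
\cL_\alpha(Z_n)+\lambda_n\mathbb D[Z_n,\gamma_d]\le\cL_\alpha^*+o(1).
\]
Under the hypotheses of Theorem \ref{thm1}(b) or Theorem \ref{thm2}, $\limsup_n\Hid[Z_n]$ obeys the corresponding bound with $u=d$.
\end{corollary}

\subsection{General responses and losses}

Now let $Y$ take values in $\R^q$, and drop Assumption \ref{ass}. For $k<d$ and $\beta>0$, consider
\[
\mathcal M(Z)=\E\,\ell(Y,Z_{1:k})+\beta\,\V[Z,A],\qquad Z\in\cR_d .
\]
Here $\ell$ is continuous and $|\ell(y,v)|\le\ell_1(y)+\ell_2(v)$, with $\ell_1$ and $\ell_2$ integrable under the law of $Y$ and under $\gamma_k$. After a rotation, this form covers the loss of any predictor whose first layer has rank $k$. Multinomial logistic regression with fewer than $d$ classes is an example.

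\begin{theorem}\label{thm3}
Let $1\le u\le d$, and let $Z\in\cR_d$ satisfy $\mathcal M(Z)\le\inf\mathcal M+\beta e^{-u}$.
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that either $Z$ is exactly fair or
\[
\Hid[Z]\le d\exp\left(-\frac{cu}{\log(d/\V[Z,A])}\right).
\]
\item[(b)] If no minimizer of $\E\,\ell(Y,N)$ over $N\in\cR_k$ is fair, then
\[
\Hid[Z]\le d\exp\left(-\frac{c'u}{\log(d+d\beta)}\right),
\]
where $c'>0$ depends only on $k$, $\ell$ and the law of $(X,Y,A)$.
\end{itemize}
\end{theorem}

Part (a) is uniform in the loss, so it also applies when the predictor is trained together with the representation. It shows that an optimum can hide a fixed amount of variance only if its penalty has been driven down to $\exp(-cd/\log d)$.

\subsection{A distance without this defect}

Disclosure is not inherent in penalization or in the Gaussian constraint. Let $\mathcal P_0,\mathcal P_1,\dots$ be nested partitions of $\R^d$ that generate the Borel sets, where $\mathcal P_j$ has $2^j$ cells of equal Gaussian measure. Splitting at the medians of the coordinates in turn gives such partitions. Define
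\[
\rho(z,y)=\sum_{j\ge1}2^{-j}\,1\{z\text{ and }y\text{ lie in different cells of }\mathcal P_j\}.
\]

\begin{proposition}\label{tree}
Compute both distance covariances in \eqref{obj} with the distance $\rho$ on $\R^d$, as in \citet{lyons2013}. For binary $Y$ and $A$ with any law, any $d$ and any $\alpha\in(0,1)$, every minimizer satisfies
\[
(1-\alpha)\Var(\E[A\mid Z])\le\alpha\Var(\E[Y\mid Z]).
\]
\end{proposition}

In particular, $\Delta[Z]=O(\sqrt\alpha)$ as $\alpha\to0$, uniformly in $d$.

\section{Conclusion}

In high dimensions, the FSRL optimum hides sensitive information exactly when a linear residual satisfies the linearity condition. Otherwise the optimum is asymptotically sufficient for the attribute that it was meant to remove. This is compatible with the small parity gaps that \citet{zhou2025} report for one fitted classifier, because our results concern the most that a later user can extract.

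We have not computed the constants, so we make no numerical claim about a particular dimension. The results do not cover a fixed finite $\lambda$ or a nonbinary attribute, and the exact dichotomy is proved for a binary response. The distance in Proposition \ref{tree} is discontinuous. It would be useful to find a distance with the same guarantee that suits gradient training.

\appendix
\numberwithin{equation}{section}
\bigskip\noindent{\LARGE\bf Appendix}

\section{Technical Results}

\subsection{Distance potentials}

Write $\gamma=\gamma_d$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. For bounded $h$ with $\int h\,d\gamma=0$, define
\[
Kh(z)=-\int\|z-y\|h(y)\,d\gamma(y),\qquad \|h\|_K^2=\int h\,Kh\,d\gamma,\qquad b_h=\int y\,h(y)\,d\gamma(y).
\]
Here $\|\cdot\|_K$ is a Hilbert norm \citep{szekely2013}. The Gaussian Poincar\'e inequality for $y\mapsto\|z-y\|$ and the Cauchy--Schwarz inequality give
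\begin{equation}\label{basic}
\max\{\sup|Kh|,\ \sup\|\nabla Kh\|,\ \|b_h\|,\ \|h\|_K\}\le\|h\|_{L^2(\gamma)} .
\end{equation}
Let $\cB$ be the set of mean-zero $h$ with $|h|\le1$. For $h\in\cB$ and $d\ge2$, the Hessian of $Kh$ is bounded by $\sup_z\int\|z-y\|^{-1}d\gamma(y)\le C$.

For $Z\in\cR_d$, put
\[
m(z)=\E[Y\mid Z=z]-\E Y,\qquad\sigma(z)=\E[A\mid Z=z]-\E A.
\]
For binary $Y$, the doubly centered version of $|Y-Y'|$ is $-2(Y-\E Y)(Y'-\E Y)$, and likewise for $A$. Therefore
\[
\V[Z,Y]=2\|m\|_K^2,\qquad \V[Z,A]=2\|\sigma\|_K^2 .
\]

We use two ways of building competitors. First, choosing $Z'\in\cR_d$ with probability $t$ and $Z$ otherwise gives an element of $\cR_d$, and mixes $m$ and $\sigma$ linearly. Second, any coupling of a function of $X$ with a function of a $\gamma$-distributed vector is realized by an element of $\cR_d$, by gluing conditional laws.

\subsection{Unique continuation}

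The first lemma is a standard propagation of smallness \citep{vessella1999,apraiz2013}. We include the argument because the form of the exponent matters.

\begin{lemma}\label{small}
Let $F$ be holomorphic, with $|F|\le M$, within distance $r\le1$ of $[0,1]$. Suppose that $|F|\le\delta$ on a subset of $[0,1]$ of Lebesgue measure $a>0$. Then $|F|\le C\delta^{c/\log(2/a)}$ on $[0,1]$, where $C$ and $c$ depend only on $r$ and $M$.
\end{lemma}

\begin{proof}
For some $t_0\in[0,1]$, the part of the subset within $r/8$ of $t_0$ has measure at least $ra/8$. It contains $n$ points with consecutive gaps at least $ra/(16n)$. Let $P$ interpolate $F$ at these points.

On the disc $|t-t_0|\le r/8$, Lagrange's formula gives $|P|\le\delta(C/a)^n$. Hermite's remainder formula, on the circle of radius $5r/8$ about $t_0$, gives $|F-P|\le C2^{-n}$ on the same disc. Take $n=\lfloor\log(1/\delta)/\log(2C/a)\rfloor$; if $n<1$, the claim is trivial. This proves the bound on the disc. A bounded number of applications of the three circles theorem extends it to $[0,1]$.
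\end{proof}

For a three-dimensional subspace $E\subset\R^d$, let $\Sp$ be the unit sphere of $\R\times E$, with points $(t,x)$. Call a function \emph{regular} if it is holomorphic and bounded by $C$ on the complex $c$-neighborhood of $\Sp$ in $\mathbb C^4$. Derivatives, sums and products of regular functions are regular. Lemma \ref{small} applies to a regular function along every great circle.

\begin{lemma}\label{trunc}
Let $d\ge C$, $h\in\cB$ and $\dim E=3$. There is a mean-zero $\tilde h$, with $|\tilde h|\le2$ and $\|h-\tilde h\|_{L^2(\gamma)}\le Ce^{-cd}$, that vanishes outside
\[
G=\{y:\ \|y\|\le2\sqrt d,\ \operatorname{dist}(y,E)\ge\sqrt d/2\}.
\]
The function $F(t,x)=d^{-1/2}K\tilde h(\sqrt d\,x/t)$, defined for $t>0$ and $x\in E$, extends to a regular function that is positively homogeneous of degree zero. Moreover,
\begin{equation}\label{infinity}
F(0,x)=\frac{\langle b_{\tilde h},x\rangle}{\sqrt d\,\|x\|}.
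\end{equation}
\end{lemma}

\begin{proof}
Chi-squared tail bounds give $\gamma(G^c)\le e^{-cd}$. Let $\tilde h$ equal $h$ minus its average over $G$ on $G$, and zero elsewhere. With $w=y/\sqrt d$,
\[
F(t,x)=-\frac1t\int\|x-tw\|\,\tilde h(y)\,d\gamma(y).
\]
For $y\in G$, the quadratic form
\[
\|x-tw\|^2=\|x-tw_E\|^2+t^2\|w_{E^\perp}\|^2
\]
in $(t,x)$ has eigenvalues in $[c,C]$. Its square root is therefore regular, and so is the integral. At $t=0$ the square root does not depend on $y$, so the integral vanishes. By Cauchy's estimates, the quotient by $t$ is regular on a smaller neighborhood. Differentiating the integral at $t=0$ gives \eqref{infinity}.
\end{proof}

Write $|\nabla f\wedge\nabla g|$ for the supremum of $|\partial_vf\,\partial_{v'}g-\partial_{v'}f\,\partial_vg|$ over unit vectors $v,v'$. The next lemma is the main analytic result.

\begin{lemma}\label{uc}
Let $d\ge2$, $0<u\le d$, $0<\epsilon\le1$ and $\Lambda=u/\log(d/\epsilon)$.
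\begin{itemize}
\item[(i)] If $h\in\cB$ and $\gamma(|\partial_vKh|\le e^{-u})\ge\epsilon$ for a unit vector $v$, then
\[
\sup|Kh|\le C\sqrt d\,e^{-c\Lambda}.
\]
\item[(ii)] Let $h_1,h_2\in\cB$ satisfy $\|b_{h_1}\|\ge1/d$ and $\gamma(|\nabla Kh_1\wedge\nabla Kh_2|\le e^{-u})\ge\epsilon$. Then, with $\kappa=\langle b_{h_1},b_{h_2}\rangle/\|b_{h_1}\|^2$,
\[
\sup|K(h_2-\kappa h_1)|\le Cd^{3/2}e^{-c\Lambda/\log d}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
In (ii) we have $|\kappa|\le d$. Replacing $h_2$ by $(h_2-\kappa h_1)/(1+d)$, we may assume that $b_{h_2}\perp b_{h_1}$. It then suffices to prove $\sup|Kh_2|\le C\sqrt d\,e^{-c\Lambda/\log d}$.

By \eqref{basic}, both claims are trivial for bounded $\Lambda$. Assume that $\Lambda$ is large. Then $d$ is large and $\epsilon\ge4\gamma(B^c)$, where $B=\{\|z\|\le2\sqrt d\}$. Let $\delta$ stand for any quantity of the form $Ce^{-c\Lambda}$. It absorbs $e^{-u}$ and $Ce^{-cd}$.

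\smallskip\noindent\emph{Step 1: from a set of measure $\epsilon$ to the ball.}
In case (i), let $\omega=\partial_vKh$. In case (ii), let
\[
\omega=\partial_vKh_1\,\partial_{v'}Kh_2-\partial_{v'}Kh_1\,\partial_vKh_2
\]
for arbitrary unit vectors $v,v'$. We show that $|\omega|\le\delta$ on $B$.

Fix $z\in B$ and let $Z'\sim\gamma$. For $\tau\le1/2$, the Kullback--Leibler divergence of the law of $(1-\tau)Z'+\tau z$ from $\gamma$ is at most $Cd\tau^2$. By Pinsker's inequality, for $0\le\tau\le c\epsilon/\sqrt d$,
\[
P\{Z'\in B,\ |\omega((1-\tau)Z'+\tau z)|\le e^{-u}\}\ge\epsilon/2 .
\]
By Fubini's theorem there is $z'\in B$ such that $|\omega(z_\tau)|\le e^{-u}$ for a set of $\tau\in[0,1]$ of measure at least $c\epsilon^2/\sqrt d$, where $z_\tau=(1-\tau)z'+\tau z$.

Apply Lemma \ref{trunc} with $E$ containing $z$ and $z'$. By \eqref{basic}, the truncation changes $\omega$ by at most $Ce^{-cd}$. For $y\in G$ and complex $\tau$ within distance $c$ of $[0,1]$, the bilinear square $(z_\tau-y)\cdot(z_\tau-y)$ has real part at least $d/8$. Hence
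\[
\partial_vK\tilde h(z_\tau)=-\int\frac{(z_\tau-y)\cdot v}{\sqrt{(z_\tau-y)\cdot(z_\tau-y)}}\,\tilde h(y)\,d\gamma(y)
\]
is holomorphic and bounded by $C$ there. The same is then true of the truncated $\omega$. Lemma \ref{small}, evaluated at $\tau=1$, gives $|\omega(z)|\le\delta$.

\smallskip\noindent\emph{Step 2: from the ball to infinity.}
Fix any $z\in\R^d$. Choose $E$ to contain $z$ and $v$ in case (i), and to contain $z$, $b_{h_1}$ and $b_{h_2}$ in case (ii). Let $F$, or $F_1$ and $F_2$, be given by Lemma \ref{trunc}.

The map $(t,x)\mapsto\sqrt d\,x/t$ sends the cap $\Sp\cap\{t\ge1/2\}$ into $B$. By Step 1 and the chain rule, $\partial_vF$ in case (i), and every $2\times2$ minor of $D(F_1,F_2)$ in case (ii), is bounded by $\delta$ on this cap. These functions are regular. Applying Lemma \ref{small} on great circles through $(1,0)$ bounds them by $\delta$ on all of $\Sp$.

\smallskip\noindent\emph{Step 3: proof of (i).}
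Take $(t,x)\in\Sp$ with $t>0$ and $x\perp v$, and put $\chi(\lambda)=F(t,x+\lambda v)$. Homogeneity and \eqref{infinity} give
\[
|\chi'(\lambda)|\le\frac{\delta}{\sqrt{1+\lambda^2}},\qquad |\chi(\lambda)-\operatorname{sgn}(\lambda)F(0,v)|\le\frac{C}{|\lambda|}.
\]
So $\chi$ oscillates by at most $C\delta\log(1/\delta)$ on $[-1/\delta,1/\delta]$, and by at most $C\delta$ on each remaining half-line. Its limits at $\pm\infty$ sum to zero. Hence $|\chi|\le C\sqrt\delta$. The point $z$ has the form $\sqrt d(x+\lambda v)/t$, so (i) follows.

\smallskip\noindent\emph{Step 4: proof of (ii).}
Choose an orthonormal basis $v_1,v_2,v_3$ of $E$ with $b_{h_i}=\sqrt d\,a_iv_i$ and $a_i\ge0$ for $i=1,2$. Then $d^{-3/2}\le a_1\le1$. Work on the hyperplane $x_3=1$, with coordinates $(t,x_1,x_2)$. By homogeneity, the minors are bounded by $\delta$ there, and the first two derivatives of $F_1$ and $F_2$ are bounded by $C$.

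By \eqref{infinity}, the Jacobian matrix of $(F_1,F_2)$ in $(x_1,x_2)$ at the origin is $\operatorname{diag}(a_1,a_2)+O(e^{-cd})$. Thus $a_2\le\delta/a_1$. Using \eqref{infinity} again gives $|F_2|\le\delta/a_1$ on $\{t=0\}$.

On the ball of radius $ca_1$ about the origin we have $\partial_{x_1}F_1\ge a_1/2$. On this ball, the vector field
\[
\partial_t-\frac{\partial_tF_1}{\partial_{x_1}F_1}\,\partial_{x_1}
\]
has length at most $C/a_1$. The derivative of $F_2$ along it is a minor divided by $\partial_{x_1}F_1$, so it is bounded by $\delta/a_1$. Starting within $c'a_1^2$ of the origin, the forward or backward flow reaches $\{t=0\}$ without leaving the ball.

It follows that $|F_2|\le d^{3/2}\delta$ on a cap of $\Sp$ of radius $cd^{-3}$. Lemma \ref{small}, on great circles through the center of this cap, gives $|F_2|\le C\delta^{c/\log d}$ on $\Sp$. This yields the required bound for $|Kh_2(z)|$.
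\end{proof}

\subsection{Three auxiliary lemmas}

The first is a quantitative form of Brenier's argument. See \citet{linochetto2021} for related stability estimates.

\begin{lemma}\label{brenier}
Let $Z\sim\gamma_n$ and $j\in\{1,2\}$, with $j\le n$. Let $\Phi:\R^n\to[-1,1]^j$ have first and second derivatives bounded by $C$. Let $T$ be a bounded random vector in $\R^j$ with last coordinate $T_j\in[-1,0]$. Suppose that no other coupling of $T$ and $Z$ increases $\E\langle T,\Phi(Z)\rangle$ by more than $\tau$. For $0<\delta<1$, let $D_\delta$ be the set on which every $j\times j$ minor of $D\Phi$ has absolute value at most $\delta$. Then
\[
\E\Var(T_j\mid Z)\le\gamma_n(D_\delta)+Cn^2\delta+\tau\delta^{-4}.
\]
\end{lemma}

\begin{proof}
Kantorovich duality \citep[Theorem 5.10]{villani2009} provides a function $\psi^*$ on the support of $T$ and a convex function $\psi(w)=\sup_x\{\langle x,w\rangle-\psi^*(x)\}$ such that
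\[
\Gamma=\psi(\Phi(Z))+\psi^*(T)-\langle T,\Phi(Z)\rangle\ge0,\qquad\E\Gamma\le\tau .
\]
Let $Q^+$ and $Q^-$ be the forward and backward difference quotients of $\psi$ in its last coordinate, with step $t=\delta^4$. They take values in $[-1,0]$, and
\begin{equation}\label{sandwich}
Q^-(\Phi(Z))-\Gamma/t\le T_j\le Q^+(\Phi(Z))+\Gamma/t .
\end{equation}
By convexity, $Q^+-Q^-$ is nonnegative, and its integral over the last coordinate is at most $t$.

We claim that the image under $\Phi$ of $\gamma_n$ restricted to $D_\delta^c$ has density at most $Cn^2\delta^{-3}$. Select $j$ coordinates, fix the others, and tile $\R^j$ by cubes of side $c\delta$. If the corresponding minor exceeds $\delta$ in absolute value somewhere in a cube, then $\Phi$ is injective on that cube with Jacobian at least $\delta/2$. The suprema of the Gaussian density over the cubes sum to at most $C\delta^{-j}$. Integrating over the fixed coordinates and summing over the selections proves the claim.

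Now \eqref{sandwich} gives
\[
\E|T_j-Q^-(\Phi(Z))|\le\gamma_n(D_\delta)+Cn^2\delta^{-3}t+\tau/t.
\]
The left side is at least $\E\Var(T_j\mid Z)$, because the difference is bounded by one.
\end{proof}

Let $s(z)=(\|z\|^2-d)/\sqrt{2d}$ and $a_h=\int s\,h\,d\gamma$. The next expansion is of the kind used by \citet{zhu2020} and \citet{chakraborty2021}.

\begin{lemma}\label{expand}
Uniformly over $h\in\cB$, with the first error measured in $L^2(\gamma)$,
\begin{align*}
\sqrt{2d}\left(Kh-\int Kh\,d\gamma\right)&=\langle b_h,\cdot\rangle+\tfrac14a_hs+O(d^{-1/2}),\\
\sqrt{2d}\,\|h\|_K^2&=\|b_h\|^2+\tfrac14a_h^2+O(d^{-1/2}).
\end{align*}
\end{lemma}

\begin{proof}
Put $Q=\|z-y\|^2-2d=\sqrt{2d}\{s(z)+s(y)\}-2\langle z,y\rangle$. Then
\[
-\sqrt{2d}\,\|z-y\|=-2d-\frac Q2+\frac{Q^2}{16d}+O(|Q|^3/d^2).
\]
The remainder has norm $O(d^{-1/2})$ in $L^2(\gamma\otimes\gamma)$. Terms depending on only one of $z$ and $y$ disappear on centering. The other terms are
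\[
\langle z,y\rangle+\frac{s(z)s(y)}4-\frac{\{s(z)+s(y)\}\langle z,y\rangle}{\sqrt{8d}}+\frac{\langle zz^T-I,\,yy^T-I\rangle}{4d}.
\]
The kernel $s(z)\langle z,y\rangle$ maps $h$ to $s\langle b_h,\cdot\rangle$, so it and its adjoint have norm at most $C$ on $L^2(\gamma)$. The last numerator is the kernel of twice the projection onto the Hermite polynomials of degree two. Both claims follow.
\end{proof}

\begin{lemma}\label{test}
Let $d\to\infty$ along a sequence. Let $h$ be uniformly bounded with mean zero, and suppose that $\|h\|_K=O(d^{-M})$ for every $M$. Then $\int z^\nu e^{-\tau s(z)}h(z)\,d\gamma(z)\to0$ for every fixed monomial $z^\nu$ and every $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
We have $\|z\|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-\lambda\|z\|^2})\lambda^{-3/2}d\lambda$, where $\pi$ here is the usual constant. Expanding $e^{2\lambda\langle z,y\rangle}$ gives
\[
\|h\|_K^2=\frac1{2\sqrt\pi}\int_0^\infty\sum_\nu\frac{(2\lambda)^{|\nu|}}{\nu!}\left(\int z^\nu e^{-\lambda\|z\|^2}h\,d\gamma\right)^2\lambda^{-3/2}\,d\lambda .
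\]
Keep a single $\nu$ and the range $1/d\le\lambda\le2/d$, and substitute $\tau=\lambda\sqrt{2d}$. With constants depending on $\nu$, the function $F(\tau)=\int z^\nu e^{-\tau s}h\,d\gamma$ satisfies $|F|\le d^C\|h\|_K$ on a subset of $[0,1]$ of measure at least $cd^{-1/2}$.

For large $d$ we have $\int e^{4|s|}d\gamma\le C$, so $F$ is holomorphic and uniformly bounded for $|\tau|<2$. Lemma \ref{small} gives $\sup_{[0,1]}|F|\le C(d^C\|h\|_K)^{c/\log d}\to0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Write $\beta=(1-\alpha)/\alpha$ and
\[
J(Z)=\|m\|_K^2-\beta\|\sigma\|_K^2=-\cL_\alpha(Z)/(2\alpha).
\]

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Since $\theta=\beta\kappa$, we have $0\le\theta\kappa=\beta\kappa^2<1$ and
\[
(1-\theta\kappa)J(Z)=\|m-\theta\sigma\|_K^2-\beta\|\sigma-\kappa m\|_K^2 .
\]
Given a minimizer $Z$, draw $Z'$ from the conditional law of $Z$ given $W$, using fresh randomness. This leaves $m-\theta\sigma$ unchanged. By $(\mathrm L_\alpha)$, it makes $\sigma-\kappa m$ vanish. Optimality therefore forces $\sigma=\kappa m$ for $Z$ itself, so $\E[U\mid Z]$ is constant. Since $(1-\theta\kappa)\xi=U+\kappa W$,
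\[
\Var(U)\le\Cov(U,\xi)=\Cov(U,\xi-\E[\xi\mid Z])\le\Var(U)^{1/2}\,\Hid[Z]^{1/2}.
\]
Finally, $\Var(U)>0$ by Assumption \ref{ass}.
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thm1}(b) and \ref{thm2}]
Suppose that the asserted bound fails for every $c>0$. Then there is a sequence of admissible $(d,\alpha,u,Z)$, whose index we suppress, such that $\epsilon=\Hid[Z]>0$ and
\begin{equation}\label{contra}
\frac{u}{\log d\,\log(d/\alpha)\,\log(d/\epsilon)}\to\infty .
\end{equation}
In Theorem \ref{thm1}(b), $\alpha$ is constant along the sequence. Since $u\le d$, we have $d\to\infty$. We pass to subsequences freely, and assume that $\alpha\to\alpha_*<1$. We will show that $(\mathrm L_{\alpha_*})$ holds, which is a contradiction.

Constants may now depend on the law and on $\alpha_*$. Call a sequence \emph{negligible} if it is $O((\alpha/d)^M)$ for every $M$. By \eqref{contra}, $e^{-u}$ is negligible. In this proof, $\kappa$ and $\theta$ denote sequences defined below.

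\smallskip\noindent\emph{Step 1: $\|b_m\|$ is bounded away from zero.}
First, $r_0>0$. Let $\zeta\ne0$ be the centered least squares residual of $\eta$ on $\xi$. Draw a sign with conditional mean $\zeta/\|\zeta\|_\infty$ given $X$, and multiply it by an independent half-normal variable. The resulting $N\in\cR_1$ is fair and has $\E[YN]>0$.

Any $N\in\cR_1$ can be completed by independent Gaussian coordinates to some $Z'\in\cR_d$. By Lemma \ref{expand},
\begin{equation}\label{pad}
\sqrt{2d}\,J(Z')=\E[YN]^2-\beta\E[AN]^2+o(1),
\end{equation}
provided that $\beta$ is bounded or $N$ is fair. Using fair $N$ gives
\begin{equation}\label{lower}
\sqrt{2d}\,J(Z)\ge r_0^2-o(1).
\end{equation}

Next let $N\in\cR_1$ be the increasing transform of $s(Z)$ with a standard normal law. The central limit theorem and $\E s(Z)^2=1$ give $\E\{N-s(Z)\}^2\to0$. Thus $\E[YN]=a_m+o(1)$ and $\E[AN]=a_\sigma+o(1)$.

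If $\alpha_*>0$, then \eqref{pad} and the near-optimality of $Z$ give $a_m^2-\beta a_\sigma^2\le\sqrt{2d}\,J(Z)+o(1)$. By Lemma \ref{expand},
\[
\sqrt{2d}\,J(Z)\le\|b_m\|^2+\tfrac14\sqrt{2d}\,J(Z)+o(1).
\]
Hence $\|b_m\|^2\ge\frac34r_0^2-o(1)$.

If $\alpha_*=0$, we are in the setting of Theorem \ref{thm2}. Since $|a_m|\le r_1+o(1)$, Lemma \ref{expand} and \eqref{lower} give $\|b_m\|^2\ge r_0^2-r_1^2/4-o(1)$. This bound is positive in the limit.

\smallskip\noindent\emph{Step 2: the potentials are almost proportional.}
Let $f=Km$ and $g=K\sigma$. For any $Z'\in\cR_d$, put
\[
I(Z')=\E[\eta f(Z')-\beta\xi g(Z')].
\]
By \eqref{basic}, mixing $Z'$ into $Z$ with probability $t$ increases $J$ by at least $2t\{I(Z')-I(Z)\}-\beta t^2$. The increase cannot exceed $e^{-u}/(2\alpha)$. Taking $t=e^{-u/2}$ gives
\begin{equation}\label{first}
I(Z')\le I(Z)+e^{-u/2}/\alpha .
\end{equation}

Apply Lemma \ref{brenier} with $\Phi=(f,g)$, $T=(\eta/\beta,-\xi)$, $\tau=e^{-u/2}/(1-\alpha)$ and $\delta=e^{-u/10}$. It yields $\epsilon\le\gamma(D_\delta)+Cd^2\delta$. On $D_\delta$ we have $|\nabla f\wedge\nabla g|\le d\delta$. By \eqref{contra}, eventually
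\[
\gamma\big(|\nabla f\wedge\nabla g|\le e^{-u/20}\big)\ge\epsilon/2 .
\]

Let $\kappa=\langle b_m,b_\sigma\rangle/\|b_m\|^2$, which is bounded by Step 1. Put $\theta=\beta\kappa$ and $h=\sigma-\kappa m$. By Lemma \ref{uc}(ii) and \eqref{contra}, $\sup|Kh|=\sup|g-\kappa f|$ is negligible. So is $\|h\|_K$. Consequently,
\[
\sqrt{2d}\,J(Z)=(1-\theta\kappa)\sqrt{2d}\,\|m\|_K^2+o(1).
\]
Since $\sqrt{2d}\,\|m\|_K^2\le C$, inequality \eqref{lower} implies
\begin{equation}\label{strict}
0\le\limsup\theta\kappa<1 .
\end{equation}

\smallskip\noindent\emph{Step 3: passage to the limit.}
Rotate $Z$ so that $b_m$ points along the first axis. Put
\[
G=\sqrt{2d}\,\{f(Z)-\E f(Z)\},\qquad \bar W=\frac{\eta-\theta\xi}{1+|\theta|}.
\]
Along a subsequence, $\kappa\to\kappa_*$, and $\bar W$ converges uniformly to a linear combination $W_*$ of $\eta$ and $\xi$. We may also assume that $(\eta,\xi,Z_1,s(Z),G)$ converges in law to $(\eta,\xi,N,S,G_*)$. Here $N$ and $S$ are independent standard normal variables. By Lemma \ref{expand} and Step 1, $G_*=aN+a'S$ with $a>0$.

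By \eqref{first} and Step 2, $\E[\bar WG]$ is within $o(1)$ of its maximum over all couplings of $\bar W$ and $G$. That maximum is the integral of the product of the two quantile functions. Since $G$ is bounded in $L^2$, both the expectation and the maximum pass to the limit. Hence $W_*$ and $G_*$ are comonotone. The law of $G_*$ has no atoms, so $W_*$ is a function of $G_*$, and thus of $(N,S)$.

Let $U_*=\xi-\kappa_*\eta$. Lemma \ref{test} and uniform integrability give
\[
\E[(U_*-\E U_*)N^je^{-\tau S}]=0,\qquad j\ge0,\quad 0\le\tau\le1 .
\]
Differentiating in $\tau$ shows that $U_*-\E U_*$ is orthogonal to all polynomials in $(N,S)$. So $\E[U_*\mid N,S]$ is constant. Therefore $\E[U_*\mid W_*]$ is constant.

If $|\theta|\to\infty$, then $\kappa_*=0$ by \eqref{strict}, and $W_*=\pm\xi$. This makes $\xi$ constant, contrary to Assumption \ref{ass}. We may thus assume that $\theta\to\theta_*\in\R$. Then $\kappa_*=\alpha_*\theta_*/(1-\alpha_*)$ and $\theta_*\kappa_*<1$, and $\E[\xi-\kappa_*\eta\mid\eta-\theta_*\xi]$ is constant. In particular these two variables are uncorrelated, so $\theta_*$ is the value fixed after \eqref{WU}. Thus $(\mathrm L_{\alpha_*})$ holds.
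\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
Let $g=K\sigma$ and $\epsilon=\Hid[Z]$, which we may assume to be positive. Mixing with probability $e^{-u/2}$, as for \eqref{first}, shows that every $Z'\in\cR_d$ satisfies
\begin{equation}\label{first2}
\E\ell(Y,Z_{1:k})+4\beta\E[\xi g(Z)]\le\E\ell(Y,Z'_{1:k})+4\beta\E[\xi g(Z')]+3\beta e^{-u/2}.
\end{equation}

Choose $Z'$ to keep the joint law of $(X,Z_{1:d-1})$ and, conditionally on $Z_{1:d-1}$, to couple $\xi$ and $g(Z')$ countermonotonically. Conditional quantile functions make this construction measurable. The two loss terms in \eqref{first2} then cancel. So the conditional optimality gap of $-\E[\xi g(Z)\mid Z_{1:d-1}]$ has expectation at most $e^{-u/2}$.

Apply Lemma \ref{brenier} conditionally, with $n=j=1$ and $\delta=e^{-u/10}$, and average. This gives
\[
\epsilon\le\gamma(|\partial_dg|\le e^{-u/10})+Ce^{-u/10}.
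\]
Put $\Lambda=u/\log(d/\epsilon)$. If the last term exceeds $\epsilon/2$, then $\Lambda\le C$. Otherwise Lemma \ref{uc}(i) applies. In either case,
\begin{equation}\label{gsmall}
\V[Z,A]\le2\sup|g|\le C\sqrt d\,e^{-c\Lambda}.
\end{equation}
Since $\V[Z,A]\le1/2$ by \eqref{basic}, we obtain $\Lambda\le C\log(d/\V[Z,A])$ whenever $\V[Z,A]>0$. This proves (a).

If (b) fails, there is a sequence with $\Lambda/\log(d+d\beta)\to\infty$. By \eqref{gsmall}, $\sup|g|=O((d+d\beta)^{-M})$ for every $M$. By \eqref{first2}, $\E\ell(Y,Z_{1:k})$ converges to the infimum over $\cR_k$.

Let $(X,Y,A,N)$ be a subsequential limit in law of $(X,Y,A,Z_{1:k})$. The law of $(X,Y,A)$ is fixed, so conditional independence passes to the limit, and $N\in\cR_k$. By uniform integrability, $N$ minimizes the expected loss. Lemma \ref{test}, with $h=\sigma$ and $\tau=0$, shows that $A-\E A$ is orthogonal to all polynomials in $N$. So $N$ is fair, contrary to the hypothesis.
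\end{proof}

\subsection{Proofs of the corollaries and Proposition \ref{tree}}

\begin{proof}[Proof of Corollary \ref{cor1}]
Suppose that $(\mathrm L_\alpha)$ holds. If $\theta>0$, conditioning on $W$ being near its maximum or its minimum concentrates $(\eta,\xi)$ near $(1,0)$ or $(0,1)$. The values of $U$ at these points are $-\kappa\le0$ and $1$, so $\E[U\mid W]$ is not constant. If $\theta<0$, the points are $(1,1)$ and $(0,0)$, with values $1-\kappa\ge1$ and $0$. Hence $\theta=0$, and $\E[A\mid\eta]=\E[\xi\mid\eta]$ is constant. This means that $\eta\indep A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $\phi$ be a Hilbert space feature map of the nonnegative, positive semidefinite kernel $\|z\|+\|y\|-\|z-y\|$. Then
\[
\mathbb D[Z,\gamma]=\Big\|\E\phi(Z)-\int\phi\,d\gamma\Big\|^2,\qquad
\V[Z,Y]=2\|\E[(\eta-\E\eta)\phi(Z)]\|^2\le2\|\E\phi(Z)\|^2 .
\]
Thus $\V[Z_n,Y]\le4\mathbb D[Z_n,\gamma]+O(1)$, and the hypothesis forces $\mathbb D[Z_n,\gamma]\to0$. The characteristic functions then converge in a weighted $L^2$ space, so $Z_n$ converges in law to $\gamma$.

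Let $(\eta,\xi,Z)$ be a subsequential limit of $(\eta,\xi,Z_n)$. For a continuous, compactly supported $\chi$ with $0\le\chi\le1$, nonnegativity of the kernel gives
\[
\|\E[(\eta-\E\eta)(1-\chi(Z_n))\phi(Z_n)]\|\le\|\E[(1-\chi(Z_n))\phi(Z_n)]\|\to\Big\|\int(1-\chi)\phi\,d\gamma\Big\| .
\]
The limit can be made arbitrarily small, and the same bound holds for $\xi$. Hence $\cL_\alpha(Z_n)\to\cL_\alpha(Z)$ along the subsequence, and $Z$ is a minimizer of \eqref{obj}.

Finally, $\Hid$ is the infimum of $\E\{\xi-\psi(Z)\}^2$ over bounded continuous $\psi$. It is therefore upper semicontinuous under convergence in law, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tree}]
Let $E_j$ be conditional expectation given $\mathcal P_j$ under $\gamma$, and let $D_j=E_j-E_{j-1}$. For mean-zero $h$,
\[
-\iint\rho(z,y)h(z)h(y)\,d\gamma\,d\gamma=\sum_{j\ge1}4^{-j}\|E_jh\|_{L^2}^2=\sum_{j\ge1}\mu_j\|D_jh\|_{L^2}^2,\qquad\mu_j=\sum_{i\ge j}4^{-i}.
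\]
Given $\tau>0$, draw an independent level $L\ge0$ with $P(L\ge j)=(1-\tau/\mu_j)_+^{1/2}$ for $j\ge1$. Redraw $Z$ from $\gamma$ conditioned on its cell in $\mathcal P_L$. The result lies in $\cR_d$, and both $D_jm$ and $D_j\sigma$ are multiplied by $P(L\ge j)$. Optimality of $Z$ gives
\[
(1-\alpha)\sum_j\min(\mu_j,\tau)\|D_j\sigma\|_{L^2}^2\le\alpha\sum_j\min(\mu_j,\tau)\|D_jm\|_{L^2}^2 .
\]
Divide by $\tau$ and let $\tau\downarrow0$.
\end{proof}

\end{document}
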